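# A Short Proof of the Convexity Criterion for Composite Multiclass Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Reid, Williamson and Sun (2012) characterised the strong convexity of a multiclass proper composite loss by a matrix inequality in its Bayes risk and link. We give a short, self-contained proof. The regret is smallest when the prediction is correct, so both of its partial derivatives vanish there. These two equations give the gradient of the loss, and one use of the product rule gives the criterion. We also correct a transposition in the printed statement and, for the identity link, integrate the criterion for any number of classes.

## 1. Introduction

A *proper composite loss* converts a prediction into a probability distribution through an *inverse link*, and then scores that distribution with a *proper loss*. Whether the result is convex depends on both ingredients. Theorem 5 of Reid, Williamson & Sun (2012), hereafter RWS, gives the exact condition for convexity with a prescribed modulus. This paper derives that condition directly from the definition of properness.

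### 1.1. Previous Work

Convexity of binary composite losses was characterised by Reid & Williamson (2010). Bauschke & Borwein (2001) determined when a Bregman divergence is convex in its second argument, which is essentially the case of the identity link and modulus zero. The general theorem of RWS reappears in Williamson et al. (2016), and Kamalaruban et al. (2015) use its derivative formulae to study exp-concavity. We know of no other published argument for arbitrary links and numbers of classes.

The proof of RWS starts from a lemma of van Erven et al. (2011), which supplies two matrix identities relating the Jacobian of a proper loss to the Hessian of its Bayes risk. The first $n-1$ classes and the last class are treated in separate calculations. The results are merged, carried through the link, and differentiated with a Kronecker product rule.

The two first-order conditions we use are individually well known. One underlies the representation of a proper loss by tangents to its Bayes risk (Savage, 1971; Gneiting & Raftery, 2007). The other is the stationarity condition for proper losses (see Vernet et al., 2011). Obtaining such a pair at once, by minimising a gap over both parameter and decision, is the primal–dual method of comparative statics (Silberberg, 1974).

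### 1.2. Key Contribution and Significance

Our contribution is to apply this method to the composite loss itself. The matrix $\kappa$ of RWS then turns out to be the Jacobian of the vector of loss differences, and the gradients of all $n$ partial losses can be read off together.

This removes the imported lemma, the block matrices, the separate treatment of the last class and the Kronecker algebra. It also shortens the natural alternative of establishing Savage's representation and differentiating it twice, since the representation, the first product rule and the cancellation that follows it are all skipped. The whole calculation is in §3 and uses no earlier result about losses.

The theorem is proved for every $n\ge2$ and every modulus $c\ge0$, without strict properness. Our statement restores two transposes missing from the printed one and makes the treatment of boundary points explicit. In §4.1 we show why both changes are needed.

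## 2. Formal Setup

Let $[n]=\{1,\dots,n\}$ be the set of labels and put $d=n-1$. We identify a distribution on $[n]$ with the column vector $p\in\mathbb R^d$ of its first $d$ probabilities, and write $p_n=1-\sum_{j\le d}p_j$. (RWS mark this identification with a tilde.) The distributions form a simplex $\Delta\subset\mathbb R^d$ with interior $\mathring\Delta$. Its vertices are the unit vectors $e_1,\dots,e_d$ and $e_n:=0$. A prime denotes transposition.

### 2.1. Losses

Let $\mathcal P$ be either $\Delta$ or $\mathring\Delta$. The second choice accommodates log loss and the logit link. A loss $\lambda\colon\mathcal P\to\mathbb R^n_+$ charges $\lambda_i(x)$ for the estimate $x$ when the label is $i$. Its *Bayes risk* is the concave function

$$\underline L(p):=\inf_{x\in\mathcal P}\sum_{i\in[n]}p_i\lambda_i(x),$$

and $\lambda$ is *proper* if the infimum is attained at $x=p$ for every $p\in\mathcal P$.

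A *link* is a bijection $\psi$ from $\mathcal P$ onto a convex set $\mathcal V\subseteq\mathbb R^d$. (The flat $d$-dimensional prediction set of RWS takes this form in orthonormal coordinates.) Write $q:=\psi^{-1}$. For proper $\lambda$, the *proper composite loss* $\ell:=\lambda\circ q$ satisfies, by definition,

$$\sum_{i\in[n]}p_i\ell_i(v)\ \ge\ \underline L(p),\qquad\text{with equality if }v=\psi(p).\tag{1}$$

### 2.2. Matrix Differential Calculus

We write $\mathsf D_k$ for a partial derivative, $\mathsf D$ for the Jacobian, $\mathsf H$ for the Hessian and $I$ for the $d\times d$ identity. The relation $A\preccurlyeq B$ means that $B-A$ is positive semidefinite. The criterion is expressed through

$$\kappa(p):=-\mathsf H\underline L(p)\cdot[\mathsf D\psi(p)]^{-1},\qquad K(v):=\kappa(q(v)).$$

Throughout, we make the regularity assumptions that are implicit in RWS.

- The link maps $\mathring\Delta$ onto the interior $\mathring{\mathcal V}$ of $\mathcal V$.
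- The maps they differentiate, namely $\lambda$, $\psi$, $q$, $\underline L$, $\mathsf D\underline L$ and $K$, are differentiable on these interiors. In particular $\mathsf Dq(v)=[\mathsf D\psi(p)]^{-1}$ when $v=\psi(p)$.
- If $\mathcal V$ contains boundary points, then $\ell$ is continuous at them.

Kronecker products serve only to state the theorem in its original notation. For a $d\times d$ matrix function $M$, let $\mathsf DM$ be the Jacobians of its columns stacked vertically. For $a\in\mathbb R^d$ we have $a'\otimes I=(a_1I,\dots,a_dI)$, so

$$\big[(a'\otimes I)\cdot\mathsf DM\big]_{jk}=\sum_{m=1}^d a_m\,\mathsf D_kM_{jm}.\tag{2}$$

## 3. Derivatives of Composite Losses

Let $\theta:=(\ell_n-\ell_1,\dots,\ell_n-\ell_d)'$ be the vector of loss differences, so that $\ell_i=\ell_n-e_i'\theta$ for every $i\in[n]$. By (1), the *regret*

$$r(p,v):=\ell_n(v)-p'\theta(v)-\underline L(p)$$

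is nonnegative on the open set $\mathring\Delta\times\mathring{\mathcal V}$ and is zero whenever $p=q(v)$. At every such pair its derivatives in $p$ and in $v$ therefore vanish:

$$\theta(v)=-\mathsf D\underline L(p)',\qquad\mathsf D\ell_n(v)=p'\cdot\mathsf D\theta(v).\tag{3}$$

The first equation holds for all $v\in\mathring{\mathcal V}$ with $p=q(v)$, so the chain rule gives $\mathsf D\theta(v)=-\mathsf H\underline L(p)\cdot\mathsf Dq(v)=K(v)$. Subtracting $e_i'\cdot\mathsf D\theta(v)$ from the second equation now yields

$$\mathsf D\ell_i(v)=(q(v)-e_i)'\cdot K(v).\tag{4}$$

Apply $\mathsf D_k$ to the $j$th entry of (4). By the ordinary product rule,

$$\mathsf D_k\mathsf D_j\ell_i(v)=\sum_{m=1}^d K_{mj}(v)\,\mathsf D_kq_m(v)-\sum_{m=1}^d(e_i-p)_m\,\mathsf D_kK_{mj}(v).$$

In the notation (2), this is the following proposition.

**Proposition 1** *Let $i\in[n]$, $p\in\mathring\Delta$ and $v=\psi(p)$. Then $\ell_i$ is twice differentiable at $v$, and*

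$$\mathsf H\ell_i(v)=\kappa(p)'\cdot[\mathsf D\psi(p)]^{-1}-\big((e_i-p)'\otimes I\big)\cdot\mathsf D[K'](v).$$

## 4. Convexity

It remains to apply the second derivative test, which we recall for completeness.

**Definition 2** *A real function $f$ on a convex set $C$ is* strongly convex with modulus $c\ge0$ *if, for all $u,v\in C$ and $\alpha\in(0,1)$,*

$$f(\alpha u+(1-\alpha)v)\le\alpha f(u)+(1-\alpha)f(v)-\tfrac c2\alpha(1-\alpha)\|u-v\|^2.$$

*A loss $\ell$ has this property if every $\ell_i$ does, or equivalently if every mixture $\sum_ip_i\ell_i$ does.*

The inequality says that $f-\frac c2\|\cdot\|^2$ is convex. Along a line with direction $h$, that function has second derivative $h'(\mathsf Hf-cI)h$. Hence $\ell_i$ has modulus $c$ on $\mathring{\mathcal V}$ exactly when $\mathsf H\ell_i\succcurlyeq cI$ there. Since $\mathring{\mathcal V}$ is dense in the convex set $\mathcal V$, the inequality in Definition 2 extends to $\mathcal V$ by continuity. Substituting Proposition 1 into $\mathsf H\ell_i\succcurlyeq cI$ completes the proof of the main theorem.

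**Theorem 3 (RWS, Theorem 5)** *Let $c\ge0$. The proper composite loss $\ell=\lambda\circ\psi^{-1}$ is strongly convex with modulus $c$ if and only if*

$$\big((e_i-p)'\otimes I\big)\cdot\mathsf D_v\big[\kappa(\psi^{-1}(v))'\big]\ \preccurlyeq\ \kappa(p)'\cdot[\mathsf D\psi(p)]^{-1}-cI\tag{5}$$

*for every $i\in[n]$ and $p\in\mathring\Delta$, where $v=\psi(p)$.*

The rest of this section discusses the statement and two special cases. None of it is needed for the proof.

### 4.1. Comparison with the Printed Statement

Equation (17) of RWS has neither of the transposes on the left of (5). The one on $e_i-p$ is needed for the dimensions to match, and it appears in their Proposition 2. The one on $\kappa$ is lost in the display before that proposition, which has $\mathsf D_v[f']$ where their product rule gives $\mathsf D_v[f]$. This second omission is harmless when $\kappa$ is symmetric, as it is in the binary and canonical cases to which they apply the theorem.

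In general it matters. Take $n=3$, log loss, and $\psi(p)=(p_1,p_2/2)'$. Each $\ell_i$ is the negative logarithm of an affine function, so $\ell$ is convex. Here

$$\kappa(p)=\begin{pmatrix}1/p_1+1/p_3&2/p_3\\1/p_3&2/p_2+2/p_3\end{pmatrix}.$$

At the uniform distribution, the derivatives of $K_{11}$, $K_{21}$ and $K_{12}$ in $v_1$ are $0$, $9$ and $18$. Let $c=0$ and $i=2$, so that $e_i-p=(-\frac13,\frac23)'$. The $(1,1)$ entry on the right of (5) is $6$, and on the left it is $\frac23\cdot9=6$. Without the transpose on $\kappa$, the left entry would be $\frac23\cdot18=12$, and this convex loss would fail the test.

Some condition at the boundary is also necessary, because (5) involves only interior points. Take square loss with $n=3$ and the identity link, and add $1$ to $\lambda_3$ at the single distribution $(\frac12,\frac12,0)$. The loss stays proper with the same Bayes risk, so (5) still holds with $c=0$. However, $\lambda_3$ is no longer convex along the edge $p_3=0$.

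### 4.2. Implications for Canonical Links

Write $W:=-\mathsf H\underline L$. For the canonical link $\psi=-(\mathsf D\underline L)'$ we have $\mathsf D\psi=W$ and $K=I$. The left side of (5) vanishes, and we recover Corollary 6 of RWS.

**Corollary 4** *With the canonical link, $\ell$ is strongly convex with modulus $c$ if and only if $W(p)^{-1}\succcurlyeq cI$ throughout $\mathring\Delta$.*

For a general link, (3) shows that $\theta$ converts a prediction into canonical coordinates. The left side of (5) is $\sum_m(e_i-p)_m\mathsf H\theta_m(v)$, so it measures the curvature of this conversion.

### 4.3. Implications for the Identity Link

For binary losses with the identity link, RWS integrate their criterion using a logarithmic derivative, following Reid & Williamson (2010). They observe that the matrix version of this step requires a commutation property that generally fails. An integrating factor avoids the difficulty.

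Let $\psi$ be the identity, so that $\kappa=W$, and put $W_c:=W-cI$. Symmetry of mixed partial derivatives gives $\mathsf D_kW_{jm}=\mathsf D_mW_{jk}$. By (2), the left side of (5) is then the directional derivative $\partial_{e_i-p}W(p)$. Thus the criterion says that

$$W_c(x)+\partial_{x-y}W(x)\succcurlyeq0\qquad\text{for all }x\in\mathring\Delta\tag{6}$$

and every vertex $y$. As (6) is affine in $y$, it is equivalent to require it for every $y\in\Delta$. Along the segment $x_t=y+t(p-y)$, where $p\in\mathring\Delta$ and $0<t\le1$,

$$\frac{d}{dt}\big[t\,W_c(x_t)\big]=W_c(x_t)+\partial_{x_t-y}W(x_t).$$

So (6) implies $t\,W_c(x_t)\preccurlyeq W_c(p)$ on every such segment. Conversely, this inequality makes the derivative at $t=1$ positive semidefinite, which is (6) at $p$.

Any $x\in\mathring\Delta$ other than $p$ equals $x_t$ for $t=\min_{i\in[n]}x_i/p_i<1$ and $y=(x-tp)/(1-t)\in\Delta$. In the other direction, if $y$ is a vertex and $x=x_t$, then this minimum equals $t$. We have proved the following.

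**Proposition 5** *A proper loss $\lambda$, satisfying the assumptions of §2.2 with the identity link, is strongly convex with modulus $c$ if and only if*

$$\Big(\min_{i\in[n]}\frac{x_i}{p_i}\Big)\big(W(x)-cI\big)\ \preccurlyeq\ W(p)-cI\qquad\text{for all }p,x\in\mathring\Delta.$$

When $n=2$ and $W(\frac12)=1$, setting each of the two points to $\frac12$ in turn gives

$$\frac{1-c}{2\max(p,1-p)}\le W(p)-c\le\frac{1-c}{2\min(p,1-p)}.$$

This is the necessary condition in Proposition 7 of RWS. Comparing all pairs of points makes it sufficient as well, for any number of classes.

## 5. Conclusion

The convexity criterion for proper composite losses follows from the two first-order conditions at a minimum of the regret. One identifies $\kappa$ with the Jacobian of the loss differences, and the other gives the gradient of each partial loss. Differentiating once more proves the theorem. For the identity link, the criterion is equivalent to a comparison of the curvature of the Bayes risk at pairs of distributions.

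## References

Bauschke, H. H. and Borwein, J. M. Joint and separate convexity of the Bregman distance. In *Inherently Parallel Algorithms in Feasibility and Optimization and their Applications*, pp. 23–36. Elsevier, 2001.

Gneiting, T. and Raftery, A. E. Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association*, 102:359–378, 2007.

Kamalaruban, P., Williamson, R. C., and Zhang, X. Exp-concavity of proper composite losses. In *COLT*, 2015. arXiv:1805.07737.

Reid, M. D. and Williamson, R. C. Composite binary losses. *Journal of Machine Learning Research*, 11:2387–2422, 2010.

Reid, M. D., Williamson, R. C., and Sun, P. The convexity and design of composite multiclass losses. In *ICML*, 2012. arXiv:1206.4663.

Savage, L. J. Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association*, 66:783–801, 1971.

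Silberberg, E. A revision of comparative statics methodology in economics, or, how to do comparative statics on the back of an envelope. *Journal of Economic Theory*, 7:159–172, 1974.

van Erven, T., Reid, M. D., and Williamson, R. C. Mixability is Bayes risk curvature relative to log loss. In *COLT*, pp. 233–252, 2011.

Vernet, E., Williamson, R. C., and Reid, M. D. Composite multiclass losses. In *NIPS*, pp. 1224–1232, 2011.

Williamson, R. C., Vernet, E., and Reid, M. D. Composite multiclass losses. *Journal of Machine Learning Research*, 17(222):1–52, 2016.
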